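# Estimation of the average of individual treatment effects with endogenous treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how well the average of individual treatment effects can be estimated in a nonseparable triangular model with a binary treatment and a binary instrument. The effect at any given rank can be estimated at the parametric rate, but we show that the average need not be. For bounded outcomes we obtain the exact minimax rate. It is parametric if and only if the probability of being a complier at rank $u$ is at least of order $\sqrt{u(1-u)}$. The estimator of Feng, Vuong and Xu attains this rate without trimming, and a confidence interval with finite-sample coverage attains it up to a factor $\sqrt{\ln\ln n}$. If the data come from the normal selection model with correlation $\rho$, the estimator is $\sqrt n$-normal when $\rho^2<1/3$. When $\rho^2>1/3$, the best rate is $n^{-(1-\rho^2)/(1+\rho^2)+o(1)}$. The limit law is then a Brownian occupation time, and the estimator overcorrects for selection with probability tending to one.

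**Keywords:** Nonseparable triangular models, counterfactual mapping, average treatment effect, irregular identification, minimax rates

## 1. Introduction

In triangular models with a scalar nonseparable error, a binary instrument reveals much more than a local average treatment effect (LATE). Combining rank invariance (Chernozhukov and Hansen, 2005) with monotone selection (Imbens and Angrist, 1994), Vuong and Xu (2017) identify the individual treatment effect (ITE) of every member of the population. Feng, Vuong and Xu (2020, hereafter FVX) estimate these effects at the parametric rate. In their simulations, an individual effect is about as easy to estimate as the LATE.

Once every unit has an estimated effect, it is natural to take the average. This estimates the population average treatment effect (ATE). In the 401(k) application of FVX it equals \$22,450, against a two-stage least squares estimate of \$9,420. The average includes individuals of extreme rank, whose counterfactual outcomes are inferred from compliers of the same rank. Under selection, such compliers are rare. FVX assume that the complier densities are bounded away from zero and regard this condition as technical. It fails, however, in the normal selection model and in their own simulation design.

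In this paper, we ask how rare compliers can be before the parametric rate for the ATE is lost. For bounded outcomes the answer is a square-root condition. When it fails, no estimator is uniformly $\sqrt n$-consistent, however large the overall share of compliers. We find the optimal rate and show that the average of the FVX estimates attains it with no tuning parameter. We also give a central limit theorem and a confidence interval that is valid on both sides of the threshold.

Existing theory for estimated ITEs covers their density (FVX; Ma, Marmer and Yu, 2023) and their distribution function (Ma, Marmer and Yu, 2025), with complier densities bounded away from zero. Wüthrich (2019) develops $\sqrt n$ theory for a related plug-in estimator. For the changes-in-changes estimator, which also averages a quantile–quantile transform, Chhor, D'Haultfœuille, L'Hour and Mugnier obtain asymptotic normality under tail conditions similar in kind to our Assumption 2. We know of no earlier lower bound or nonnormal limit for the ATE in the present model.

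Slow rates caused by thin tails are familiar from Chamberlain (1986), Andrews and Schafgans (1998) and Khan and Tamer (2010), where observations of the required kind are missing in the tail. Our mechanism is different. The critical ranks contain a diverging number of compliers, but that number must be estimated as a difference between two much larger counts. Individuals at these ranks therefore face a weak instrument even when the first stage is strong.

We apply the results to Gaussian selection with correlation $\rho$. The threshold is $\rho^2=1/3$ for normal outcomes and $\rho^2=3/5$ in the FVX design. Beyond the first threshold, the estimation error has the sign opposite to the selection bias. Weak instruments have the reverse effect on two-stage least squares (Staiger and Stock, 1997).

Section 2 presents the model and the estimator. Section 3 gives the general results, and Section 4 treats Gaussian selection. All proofs are in the Appendix.

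## 2. Model, Identification and Estimation

### 2.1. The triangular model

We work within one covariate cell and suppress the covariates. Let
$$Y=h(D,\epsilon),\qquad D=\mathbb 1\{\nu\le m(Z)\},\tag{1}$$
where $Z\in\{0,1\}$ is independent of $(\epsilon,\nu)$, $\lambda=\mathbb P(Z=1)\in(0,1)$ and $m(0)<m(1)$. Let $U=F_\epsilon(\epsilon)$ be the individual's rank, assumed uniform on $(0,1)$. Write $h(d,\epsilon)=q_d(U)$, with $q_d$ continuous and strictly increasing. The ITE is $\Delta=q_1(U)-q_0(U)$, and our parameter is $\tau=\mathbb E\Delta$.

Let $p(z)=\mathbb P(D=1|Z=z)$ and
$$\pi_z(u)=\mathbb P(\nu\le m(z)\,|\,U=u),\qquad g=\pi_1-\pi_0,\qquad G(u)=\int_0^u g .$$
Thus $g(u)$ is the probability that an individual of rank $u$ is a complier. Every pair $0\le\pi_0\le\pi_1\le1$ arises from some distribution of $\nu$ given $U$, so we call $(q_0,q_1,\pi_0,\pi_1)$ a *structure*. Throughout, $d'=1-d$ and $\bar u=\min\{u,1-u\}$.

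Selection is *Gaussian* if, for some $\rho\in(0,1)$ and $-\infty\le m(0)<m(1)<\infty$,
$$\pi_z=\Pi_{m(z)},\qquad \Pi_m(u)=\Phi\Big(\frac{m+\rho\,\Phi^{-1}(u)}{\sqrt{1-\rho^2}}\Big).\tag{2}$$
This is the case when $(\Phi^{-1}(U),-\nu)$ is standard bivariate normal with correlation $\rho$, and then $p(z)=\Phi(m(z))$. High ranks are treated more often, so comparing the treated and untreated means overstates $\tau$. Negative selection is covered by changing the sign of $Y$.

**Example 2.1** (Normal selection model). Selection is Gaussian and $q_d=\mu_d+\sigma_d\Phi^{-1}$ with $\sigma_d>0$.

**Example 2.2** (The FVX design). Selection is Gaussian and $q_d(u)=(1+u)^{2+d}$. FVX take $\rho=0.3$.

The examples only generate the data. The analyst knows neither the copula nor the form of $q_d$.

### 2.2. Identification

Define
$$H_d(y)=\mathbb P(Y\le y,D=d\,|\,Z=d)-\mathbb P(Y\le y,D=d\,|\,Z=d').$$
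Then $H_d\circ q_d=G$ (Imbens and Rubin, 1997). If $g>0$, the counterfactual mapping $\phi_d=q_d\circ q_{d'}^{-1}$ equals $H_d^{-1}\circ H_{d'}$. Hence $\Delta$ and $\tau$ are identified (Vuong and Xu, 2017).

The complier density at $q_d(u)$ is proportional to $g(u)/q_d'(u)$. In both examples it tends to zero as $u\to0$, contrary to Assumption 1-(ii) of FVX.

### 2.3. Estimation

We observe an i.i.d. sample $(Y_i,D_i,Z_i)$, $i\le n$, with $n_z$ observations in arm $Z=z$. All statements are conditional on the instruments, along a sequence with $n_1/n\to\lambda$, as holds almost surely.

Let $\hat H_d$ be the sample analogue of $H_d$. Up to a positive factor and a term free of $t$, the FVX objective function is
$$t\mapsto\int_0^t\big[\hat H_d(s)-\hat H_{d'}(y)\big]\,ds.\tag{3}$$
FVX minimize it over a known support. Because our supports are unknown and may be unbounded, we minimize over the range of the outcomes observed with $D=d$. The objective is piecewise linear, so we take the minimizer $\hat\phi_d(y)$ to be one of those outcomes, with ties broken in any way. Set
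$$\hat\Delta_i=D_i\big[Y_i-\hat\phi_0(Y_i)\big]+(1-D_i)\big[\hat\phi_1(Y_i)-Y_i\big],\qquad \hat\tau=\frac1n\sum_{i=1}^n\hat\Delta_i .$$
If a treatment group is empty, which has exponentially small probability, set $\hat\Delta_i=0$.

For the analysis, define $\hat v_d$ by $\hat\phi_d(q_{d'}(u))=q_d(\hat v_d(u))$, with $\hat v_d(u)=u$ if a group is empty. Then $V_i=\hat v_{1-D_i}(U_i)$ is the rank of the outcome imputed to individual $i$. A perfect imputation has $V_i=U_i$.

## 3. Asymptotic Properties

We first obtain the optimal rate and then turn to inference.

**Assumption 1:** $g(u)\ge\underline g(\bar u)$ for all $u$, where $\underline g:(0,\frac12]\to(0,\frac14]$ is continuous and nondecreasing, and $\sup_{u\le1/4}\underline g(2u)/\underline g(u)<\infty$.

Compliers may thus become rare at any polynomial speed. The bound $\frac14$ is a normalization, and the estimator does not use $\underline g$. For large $n$, let $u_n$ solve $nu\,\underline g(u)^2=1$, and put
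$$s_n(u)=\frac{\sqrt{u/n}}{\underline g(u)},\qquad r_n=\max_{u_n\le u\le1/2}s_n(u).\tag{4}$$
Note that $u_n\ge1/n$ and $s_n(u_n)=u_n$, and that $s_n(u)\le u$ for $u\ge u_n$.

FVX observe that accuracy depends on the sample size times the squared complier share. Among the ranks below $u$, this product is of order $nu\,\underline g(u)^2$ in the worst case. Hence $u_n$ is the rank at which the instrument becomes weak.

Let $N(v)$ be the fraction of the sample for which exactly one of $U_i$ and $V_i$ is at most $v$.

**Lemma 1.** *Under Assumption 1, for all large $n$ and all $v\in(0,1)$,*
$$\mathbb E N(v)\le C\,s_n(\max\{\bar v,u_n\}),$$
*where $C$ depends only on $\underline g$ and $\lambda$.*

The bound does not involve the outcome equation. Let $\mathscr M(\underline g)$ be the set of structures that satisfy Assumption 1 and have $0\le q_d\le1$.

**Theorem 1.** *There are constants $c,C>0$ such that, for all large $n$,*
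$$c\,r_n\le\inf_{\check\tau}\sup_{\mathscr M(\underline g)}\mathbb E|\check\tau-\tau|\le\sup_{\mathscr M(\underline g)}\mathbb E|\hat\tau-\tau|\le C\,r_n,$$
*where the infimum is over all estimators. In particular, the parametric rate is attainable if and only if*
$$\liminf_{u\to0}\ \underline g(u)/\sqrt u>0 .$$

Trimming therefore cannot improve the rate over $\mathscr M(\underline g)$. The proof also bounds the mean absolute error of the individual estimates by $Cr_n$.

At a given structure, the rate depends also on how spread out the extreme outcomes are.

**Assumption 2:** (i) $\pi_0$ and $\pi_1$ are continuous, and $g(u)\ge c\,\bar u^{\kappa}$ for some $c>0$ and $\kappa\ge0$. (ii) Each $q_d$ is continuously differentiable, and $q_d'(u)\le C\,\bar u^{\xi-1}$ for some $\xi\ge0$. (iii) $\kappa<\xi+\frac12$.

Normal and exponential tails are covered by $\xi=0$, and bounded derivatives by $\xi=1$. Let $\omega_d(u)=\mathbb P(D=d|U=u)$ and
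$$\psi(u)=\int_{1/2}^u\frac{\omega_0(s)q_1'(s)+\omega_1(s)q_0'(s)}{g(s)}\,ds .$$

**Theorem 2.** *Under Assumption 2, $\sqrt n(\hat\tau-\tau)\Rightarrow \mathcal N(0,\Omega)$, where*
$$\Omega=\operatorname{Var}(\Delta)+\frac{\operatorname{Var}\psi(U)}{\lambda(1-\lambda)}<\infty .$$

The analyst does not know whether Assumption 2-(iii) holds. For outcomes in $[0,1]$, we now give a confidence interval that does not require it. It inverts a distribution-free test, in the manner of Doksum and Sievers (1976), Imbens and Rosenbaum (2005) and Chernozhukov, Hansen and Jansson (2009).

For an increasing bijection $\varphi$ of $\mathbb R$, complete the sample by
$$Y_{1i}^\varphi=D_iY_i+(1-D_i)\varphi(Y_i),\qquad Y_{0i}^\varphi=\varphi^{-1}(Y_{1i}^\varphi),$$
and let $\tau(\varphi)$ be the sample mean of $Y_{1i}^\varphi-Y_{0i}^\varphi$. Let $\hat F_z^\varphi$ and $\hat F^\varphi$ be the empirical distribution functions of $Y_{1i}^\varphi$ in arm $z$ and in the pooled sample. With $n\ge16$ and $n'=n/\ln\ln n$, define
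$$J(\varphi)=\sup_y\frac{|\hat F_0^\varphi(y)-\hat F_1^\varphi(y)|}{\sqrt{\hat F^\varphi(y)(1-\hat F^\varphi(y))+1/n'}} .$$
At the true mapping, $J$ depends only on the uniform ranks. Its $1-\alpha/2$ quantile $c_n$ is therefore known.

Accept $\varphi$ if $J(\varphi)\le c_n$ and all completed outcomes lie in $[0,1]$. Let $I_n$ be the smallest closed interval containing $\tau(\varphi)$ for every accepted $\varphi$, extended on each side by $\sqrt{2\ln(4/\alpha)/n}$. It is empty if no $\varphi$ is accepted.

**Theorem 3.** *For every structure with outcomes in $[0,1]$, $\mathbb P(\tau\in I_n)\ge1-\alpha$. For every $\underline g$ as in Assumption 1, the length of $I_n$ is $O_p(r_n\sqrt{\ln\ln n})$ uniformly over $\mathscr M(\underline g)$.*

Coverage requires no condition on the strength of the instrument, and the length adapts to the unknown $\underline g$.

## 4. Average Effects under Gaussian Selection

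### 4.1. Thresholds

Let $\kappa_\rho=\rho^2/(1-\rho^2)$ and $x=-\Phi^{-1}(u)$. For finite $m$, Mills' ratio gives
$$\Pi_m(u)\sim C_{m,\rho}\ u^{\kappa_\rho}\,x^{\kappa_\rho-1}\exp\Big(\frac{\rho\,m\,x}{1-\rho^2}\Big)\qquad(u\to0).\tag{5}$$
So $\Pi_m$ is regularly varying with index $\kappa_\rho$. It follows also that $g(u)\sim\Pi_{m(1)}(u)$ and $g(1-u)\sim\Pi_{-m(0)}(u)$, with $\Pi_\infty=1$. Assumption 1 thus holds with $\underline g=c\,\Pi_{m_*}$, where $m_*=\min\{m(1),-m(0)\}$ and $c$ is small. We use this envelope from now on. It gives
$$u_n=n^{-(1-\rho^2)/(1+\rho^2)+o(1)}.\tag{6}$$

Call $\delta_n$ a *local lower bound* at a structure $P$ if there are $c>0$ and structures $P_n$ with two properties. First, $P_n$ agrees with $P$ outside a rank interval of vanishing length, and its functions $g,q_0',q_1'$ are within fixed factors of those of $P$. Second, for large $n$, every estimator of the ATE errs by at least $c\delta_n$ with probability at least $c$ under $P$ or under $P_n$.

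**Theorem 4.** *Suppose selection is Gaussian.*

*(i) The minimax rate $r_n$ is parametric if and only if either $\rho^2<\frac13$, or $\rho^2=\frac13$ and $p(0)<\frac12<p(1)$. If $\rho^2>\frac13$, then $r_n\sim u_n$.*

*(ii) In Example 2.1, Theorem 2 applies if $\rho^2<\frac13$. If $\rho^2>\frac13$, then $u_n/\sqrt{\ln n}$ is a local lower bound.*

*(iii) In Example 2.2, Theorem 2 applies if $\rho^2<\frac35$. If $\rho^2>\frac35$, then $u_n^2$ is a local lower bound and $\mathbb E|\hat\tau-\tau|=O(u_n^2)$.*

By (6), both local lower bounds exceed $n^{-1/2}$ by a power of $n$. For instance, $\rho=0.8$ gives an exponent of about $0.22$ in (6), whatever the first stage $p(1)-p(0)$. The value $\rho=0.3$ used by FVX is on the regular side. For every $\rho$, the effect at any fixed rank remains $\sqrt n$-estimable, by (13) below.

Limited overlap does not explain the threshold. In Example 2.1 with $\frac13<\rho^2<\frac12$, we have $\int q_d^2/\omega_d\le C\int q_d^2/g<\infty$. An analyst who knew each $\omega_d(U_i)$ would thus reach the parametric rate by inverse probability weighting.

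### 4.2. The limit beyond the threshold

Let $W$ be a standard Brownian motion and
$$T=\int_0^\infty\mathbb 1\big\{W(t)+t^{1/(1-\rho^2)}\le0\big\}\,dt .$$
This variable has finite mean, and it is almost surely positive by the law of the iterated logarithm at zero. Let $a_n$ be the smallest positive solution of $n\lambda(1-\lambda)G(a)^2=a$.

**Theorem 5.** *In Example 2.1, suppose $\rho^2>\frac13$ and $p(0)+p(1)<1$. Then $a_n\asymp u_n$ and*
$$\frac{\hat\tau-\tau}{a_n\sqrt{\ln n}}\ \Rightarrow\ -\,\sigma_1c_\rho\,T,\qquad c_\rho=\sqrt{2(1-\rho^2)}\,\Big(1-\frac1{\sqrt{1+\rho^2}}\Big).$$
*In particular, $\mathbb P(\hat\tau<\tau)\to1$.*

The condition $p(0)+p(1)<1$ says that never-takers outnumber always-takers, as in eligibility designs. The case $p(0)+p(1)>1$ follows on replacing $(Y,D,Z)$ by $(-Y,1-D,1-Z)$. The error is again negative, with $\sigma_0$ in place of $\sigma_1$ and $a_n$ defined from the upper tail. We do not treat equality.

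The sign has a simple source. At low ranks, the estimated mass of compliers below an untreated individual is sometimes negative. She is then assigned one of the lowest treated outcomes in the sample. A fraction of about $a_nT$ of the sample is affected, each by about $\sigma_1c_\rho\sqrt{\ln n}$. The neglected terms are smaller only by slowly varying factors, so the limit need not be accurate in moderate samples.

The rate in Theorem 5 exceeds the local lower bound by a factor $\ln n$. It is nonetheless the exact minimax rate, in probability, when the restriction $0\le q_d\le1$ in $\mathscr M(\underline g)$ is replaced by the sub-Gaussian bound $|q_d(u)|\le B\sqrt{\ln(1/\bar u)}$. We verify this at the end of Appendix A.5.

## References

Andrews, D. W. K., and M. Schafgans (1998): "Semiparametric estimation of the intercept of a sample selection model," *Review of Economic Studies*, 65.

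Bingham, N., C. Goldie, and J. Teugels (1987): *Regular Variation*, Cambridge University Press.

Chamberlain, G. (1986): "Asymptotic efficiency in semi-parametric models with censoring," *Journal of Econometrics*, 32.

Chernozhukov, V., and C. Hansen (2005): "An IV model of quantile treatment effects," *Econometrica*, 73.

Chernozhukov, V., C. Hansen, and M. Jansson (2009): "Finite sample inference for quantile regression models," *Journal of Econometrics*, 152.

Chhor, J., X. D'Haultfœuille, J. L'Hour, and M. Mugnier: "Asymptotic properties of empirical quantile-based estimators," working paper.

de Haan, L., and A. Ferreira (2006): *Extreme Value Theory: An Introduction*, Springer.

Doksum, K., and G. Sievers (1976): "Plotting with confidence: Graphical comparisons of two populations," *Biometrika*, 63.

Feng, Q., Q. Vuong, and H. Xu (2020): "Estimation of heterogeneous individual treatment effects with endogenous treatments," *Journal of the American Statistical Association*, 115. We refer to the version arXiv:1610.08899.

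Imbens, G., and J. Angrist (1994): "Identification and estimation of local average treatment effects," *Econometrica*, 62.

Imbens, G., and P. Rosenbaum (2005): "Robust, accurate confidence intervals with a weak instrument," *Journal of the Royal Statistical Society A*, 168.

Imbens, G., and D. Rubin (1997): "Estimating outcome distributions for compliers in instrumental variables models," *Review of Economic Studies*, 64.

Jaeschke, D. (1979): "The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals," *Annals of Statistics*, 7.

Khan, S., and E. Tamer (2010): "Irregular identification, support conditions, and inverse weight estimation," *Econometrica*, 78.

Ma, J., V. Marmer, and Z. Yu (2023): "Inference on individual treatment effects in nonseparable triangular models," *Journal of Econometrics*, 235.

Ma, J., V. Marmer, and Z. Yu (2025): "Inference on the distribution of individual treatment effects in nonseparable triangular models," arXiv:2509.15401.

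Staiger, D., and J. Stock (1997): "Instrumental variables regression with weak instruments," *Econometrica*, 65.

Tsybakov, A. (2009): *Introduction to Nonparametric Estimation*, Springer.

Vuong, Q., and H. Xu (2017): "Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity," *Quantitative Economics*, 8.

Wüthrich, K. (2019): "A closed-form estimator for quantile treatment effects with endogeneity," *Journal of Econometrics*, 210.

## Appendix A. Proofs

Constants $c,C$ may change from line to line. We extend $\underline g$ as a constant on $[\frac12,1]$, which also extends $s_n$. Besides Donsker's theorem, we use three facts about the empirical distribution function $\mathbb F_k$ of $k$ uniform variables.

- **(F1)** $\mathbb E\sup_{t\le x}|\mathbb F_k(t)-t|^4\le C\{(x/k)^2+x/k^3\}$. This follows from Doob's inequality for the martingale $(\mathbb F_k(t)-t)/(1-t)$ on $[0,\frac12]$ and from symmetry.
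- **(F2)** $\sup_{0<t<1}|\mathbb F_k(t)-t|/\sqrt{t(1-t)}=O_p(\sqrt{\ln\ln k/k})$ (Jaeschke, 1979).
- **(F3)** If $a\to0$ and $ka\to\infty$, then $\sqrt{k/a}\,[\mathbb F_k(at)-at]$ converges weakly to a Brownian motion, uniformly on compact sets (see de Haan and Ferreira, 2006, Chapter 5).

Let $\hat K_{dz}(u)=n_z^{-1}\#\{i:Z_i=z,D_i=d,U_i\le u\}$, with mean $K_{dz}(u)\le u$. As a process, $\hat K_{dz}$ has the law of $\mathbb F_{n_z}\circ K_{dz}$. Put $\hat G_d=\hat H_d\circ q_d=\hat K_{dd}-\hat K_{dd'}$. Then
$$\mathbb E\hat G_d=G,\qquad \hat G_0(1)=\hat G_1(1)=:\hat\gamma,\qquad \hat G_0-\hat G_1=\hat F_0-\hat F_1,$$
where $\hat F_z$ is the empirical distribution function of the ranks in arm $z$.

The one-sided first-order conditions for (3) give, at $V=\hat v_d(u)$,
$$\hat G_d(V-)\le\max\{\hat G_{d'}(u),0\},\qquad \hat G_d(V)\ge\min\{\hat G_{d'}(u),\hat\gamma\}.\tag{7}$$
The terms $0$ and $\hat\gamma$ cover a minimizer at an end of the range. Reflecting the ranks, $u\mapsto1-u$, exchanges these two inequalities, except that $\hat G_{d'}(u)$ becomes a left limit. No argument below is affected by that change, so results for the lower tail carry over to the upper tail.

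Let $\mathcal E(w)=\sum_d\sup_{s\le w}|\hat G_d(s)-G(s)|$. By (F1),
$$\mathbb E\,\mathcal E(w)^4\le C(w/n)^2\qquad(w\ge1/n).\tag{8}$$
This also holds conditionally on one observation, since replacing it changes $\mathcal E$ by $O(1/n)$.

Assumption 1 implies
$$G(w)-G(x)\ge c\,(w-x)\,\underline g(w)\qquad(x\le\tfrac12,\ x<w\le1).\tag{9}$$
Indeed, the upper half of $[x,\min\{w,\frac34\}]$ has length at least $(w-x)/4$, and on it $g\ge\underline g(w/4)\ge c\,\underline g(w)$.

Finally, let $\tau_n=n^{-1}\sum_i\Delta_i$ and
$$N_d(v)=\frac1n\sum_{i:D_i=d'}\big[\mathbb 1\{U_i\le v\}-\mathbb 1\{V_i\le v\}\big].$$
Then $|N_0|+|N_1|\le N$, and these functions vanish outside the range of the sample ranks. When neither treatment group is empty,
$$\hat\tau-\tau_n=\int N_1\,dq_1-\int N_0\,dq_0,\qquad \frac1n\sum_i|\hat\Delta_i-\Delta_i|\le\int N\,d(q_0+q_1).\tag{10}$$

### A.1. Proof of Lemma 1

By reflection, take $v\le\frac12$. The argument uses Assumption 1 only on $(0,\frac34]$. We first show that
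$$\mathbb P\big(\text{exactly one of }U_i,V_i\text{ is}\le v\ \big|\ U_i=u\big)\le C\Big(\frac{s_n(\max\{u,v\})}{|u-v|}\Big)^4.\tag{11}$$
This is trivial if $\max\{u,v\}<1/n$, because the ratio then exceeds one. Otherwise there are two cases.

Suppose $u\le v<V_i$. The first inequality in (7) gives $G(V_i)-G(u)\le\mathcal E(V_i)$. If $2^kv<V_i\le2^{k+1}v$ with $k\ge0$, then $V_i-u\ge2^k(v-u)$. By (9),
$$\mathcal E(\min\{2^{k+1}v,1\})\ge c\,2^k(v-u)\,\underline g(v).$$
By (8) and Markov's inequality, this has probability at most $C4^{-k}s_n(v)^4/(v-u)^4$. Summing over $k$ gives (11).

Suppose $V_i\le v<u$. The second inequality in (7) implies that either $G(u)-G(v)\le\mathcal E(u)$ or $G(1)-G(\frac12)\le2\mathcal E(1)$. By (8) and (9), these events have probabilities at most $Cs_n(u)^4/(u-v)^4$ and $Cn^{-2}$. Since $s_n(u)/u\ge n^{-1/2}$, (11) follows.

Now let $w=\max\{v,u_n\}$ and $L\ge2$. The integral of (11) over $u>Lw$ is at most
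$$C\int_{Lw}^\infty\frac{du}{n^2u^2\underline g(w)^4}=\frac{C\,s_n(w)^4}{Lw^3}\le\frac{C\,s_n(w)}{L}.\tag{12}$$
It remains to integrate over $u\le2w$. If $v\le u_n$, this range has length $2u_n=2s_n(w)$. If $v>u_n$, then $s_n(\max\{u,v\})\le\sqrt2\,s_n(v)$ on it, and
$$\int\min\big\{1,\,Cs_n(v)^4/|u-v|^4\big\}\,du\le Cs_n(v).\qquad\blacksquare$$

### A.2. Proof of Theorem 1

For the upper bound, (10) and Lemma 1 give $\mathbb E\,n^{-1}\sum_i|\hat\Delta_i-\Delta_i|\le Cr_n$, because each $q_d$ varies by at most one. Also $\mathbb E|\tau_n-\tau|\le n^{-1/2}\le Cr_n$.

The lower bound uses a perturbation that leaves the distribution of the treated observations unchanged. Fix a smooth function $\beta\ge0$ supported in $(\frac12,1)$, positive on $[\frac23,\frac56]$, with $|\beta'|\le\frac12$. Take $a\le\frac12$, $\theta\in(0,1]$ and a structure with $\pi_1\le\frac12$ on $[a/2,a]$. Define
$$\chi(u)=u+\theta a\,\beta(u/a),\qquad \tilde q_0=q_0,\qquad \tilde q_1=q_1\circ\chi,\qquad \tilde\pi_z=(\pi_z\circ\chi)\,\chi'.$$
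Since $\frac12\le\chi'\le\frac32$, this is a structure. It agrees with the original one outside $[a/2,a]$, and $\tilde g=(g\circ\chi)\chi'$. Let $\tilde\tau$ be its ATE.

**Lemma 2.** *The Kullback–Leibler divergence of the perturbed sample from the original sample is at most $\mathcal K=2n\max_z\int(\tilde\pi_z-\pi_z)^2$. Moreover,*
$$\tilde\tau-\tau\ge c\,\theta a\,\big[q_1(5a/6)-q_1(2a/3)\big].$$
*Under one of the two structures, any estimator errs by at least $(\tilde\tau-\tau)/2$ with probability at least $e^{-\mathcal K}/4$.*

*Proof.* By a change of variables, the law of $(Y,D)$ on $\{D=1\}$ given $Z=z$ is the same under both structures. On $\{D=0\}$, the variable $q_0^{-1}(Y)$ has densities $1-\pi_z$ and $1-\tilde\pi_z$. The divergence for one observation is at most the chi-squared divergence $\int(\tilde\pi_z-\pi_z)^2/(1-\pi_z)$. This proves the first claim.

Next, $\tilde\tau-\tau=\int[v-\chi^{-1}(v)]\,dq_1(v)$. Since $\chi'\le\frac32$, we have $v-\chi^{-1}(v)\ge\frac23[\chi(v)-v]$, which proves the second claim. The third is the two-point bound in Tsybakov (2009, Theorem 2.2). $\square$

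Let $a$ attain the maximum in (4), and let $\theta=s_n(a)/a\le1$. Take $\pi_0=0$, $\pi_1(u)=2\underline g(\max\{u,a\})$ and $q_0(u)=u$. Let $q_1$ take values in $[0,1]$ and rise by $\frac12$ on $[2a/3,5a/6]$.

Both structures belong to $\mathscr M(\underline g)$. Since $|\tilde\pi_1-\pi_1|\le\theta\underline g(a)$ on $[a/2,a]$, we have $\mathcal K\le na\theta^2\underline g(a)^2=1$. Also $\tilde\tau-\tau\ge c\,r_n$, so Lemma 2 gives the lower bound.

Finally, $\sqrt n\,r_n$ increases to $\sup_u\sqrt u/\underline g(u)$, which proves the last statement. $\blacksquare$

### A.3. Proof of Theorem 2

Fix a small $\eta>0$. By (7), $\sup_u|G(\hat v_d(u))-G(u)|\le2\mathcal E(1)=O_p(n^{-1/2})$. As $G$ is strictly increasing, $\sup_u|\hat v_d(u)-u|=o_p(1)$.

With probability tending to one, $0<\hat G_{d'}<\hat\gamma$ on $[\eta/2,1-\eta/2]$. There (7) gives $\hat G_d(\hat v_d(u))=\hat G_{d'}(u)+O(1/n)$. The process $\sqrt n(\hat G_d-G)$ is asymptotically equicontinuous, and $g$ is continuous and positive. Hence, uniformly on that interval,
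$$\hat v_d(u)=u+\delta_d(u)+o_p(n^{-1/2}),\qquad \delta_d=(\hat G_{d'}-\hat G_d)/g=O_p(n^{-1/2}).\tag{13}$$

For $v\in[\eta,1-\eta]$, only ranks within $O_p(n^{-1/2})$ of $v$ contribute to $N_d(v)$. For these ranks, $\delta_d(U_i)=\delta_d(v)+o_p(n^{-1/2})$ uniformly. So, among individuals with $D_i=d'$, the set $\{V_i\le v\}$ lies between two sets of the form $\{U_i\le v-\delta_d(v)+o_p(n^{-1/2})\}$. Equicontinuity of $\sqrt n(\hat K_{d'z}-K_{d'z})$ now gives
$$N_d(v)=\omega_{d'}(v)\,\delta_d(v)+o_p(n^{-1/2})$$
uniformly in $v$. Since $\delta_1=-\delta_0=(\hat F_0-\hat F_1)/g$, the part of $\hat\tau-\tau_n$ in (10) that comes from $[\eta,1-\eta]$ equals
$$\int_\eta^{1-\eta}(\hat F_0-\hat F_1)\,d\psi+o_p(n^{-1/2}).$$

We turn to the tails. With probability tending to one, all ranks lie in $[n^{-2},1-n^{-2}]$. Let $\zeta=\xi+\frac12-\kappa>0$. Lemma 1 with $\underline g(u)=cu^\kappa$ gives
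$$\sqrt n\,\mathbb E\int_{n^{-2}}^\eta N\,dq_d\le C\sqrt n\,u_n\int_{n^{-2}}^{u_n}v^{\xi-1}dv+C\int_0^\eta v^{\zeta-1}dv\le Cu_n^\zeta\ln n+C\eta^\zeta .$$
Since $\sqrt n\,\mathbb E|\hat F_0(v)-\hat F_1(v)|\le C\sqrt v$, we also have $\sqrt n\,\mathbb E\int_0^\eta|\hat F_0-\hat F_1|\,d\psi\le C\eta^\zeta$. The upper tail is treated in the same way.

Letting $n\to\infty$ and then $\eta\to0$, and integrating by parts, we obtain
$$\hat\tau-\tau=(\tau_n-\tau)+\frac1{n_1}\sum_{Z_i=1}\psi(U_i)-\frac1{n_0}\sum_{Z_i=0}\psi(U_i)+o_p(n^{-1/2}).$$
Assumption 2 makes $\Delta$ and $\psi(U)$ square integrable. The two arm means of $\psi$ have the same covariance with $\tau_n$, so their difference is uncorrelated with it. The central limit theorem in each arm completes the proof. $\blacksquare$

### A.4. Proof of Theorem 3

The true mapping $\phi_1$ extends to an increasing bijection of $\mathbb R$. It is accepted with probability at least $1-\alpha/2$, and $\tau(\phi_1)=\tau_n$. By Hoeffding's inequality, $|\tau_n-\tau|\le\sqrt{2\ln(4/\alpha)/n}$ with probability at least $1-\alpha/2$. This proves coverage.

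Fix $\delta>0$. By (F2), there is a constant $C$, not depending on the structure, such that with probability at least $1-\delta$,
$$\mathcal E(w)\le C\sqrt{w/n'},\qquad |\hat F_z(w)-w|\le C\sqrt{\bar w/n'}\qquad\text{for all }w,z,$$
and the same holds after reflection. On this event, the pooled distribution function $\hat F$ of the ranks satisfies
$$\hat F(w)\le C(w+1/n'),\qquad \bar w\le C\big[\hat F(w)(1-\hat F(w))+1/n'\big].$$
Hence $J(\phi_1)\le C/\sqrt{n'}$. Taking $\delta\le\alpha/2$ shows that $c_n\le C/\sqrt{n'}$.

Stay on this event, and take an accepted $\varphi$ and any $y$. Let $v=\mathbb P(q_1(U)\le y)$ and $u=\mathbb P(q_0(U)\le\varphi^{-1}(y))$. Then $Y_{1i}^\varphi\le y$ holds exactly for the treated with $U_i\le v$ and the untreated with $U_i\le u$. With $w=\max\{u,v\}$, it follows that
$$\hat F_0^\varphi(y)-\hat F_1^\varphi(y)=\hat G_0(u)-\hat G_1(v),\qquad \hat F^\varphi(y)\le\hat F(w).$$
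Acceptance therefore gives $|G(u)-G(v)|\le C\sqrt{(w+1/n')/n'}$.

By reflection, assume $\min\{u,v\}\le\frac12$. If $w\le u_{n'}$, then $|u-v|\le r_{n'}$. Otherwise $w\ge1/n'$, and (9) gives $|u-v|\le Cs_{n'}(w)\le Cr_{n'}$.

For each $d$, the empirical distribution functions of $Y_{di}^\varphi$ and $q_d(U_i)$ thus differ everywhere by at most $\sup_y|\hat F(u)-\hat F(v)|\le Cr_{n'}$. Integrating over $[0,1]$ gives $|\tau(\varphi)-\tau_n|\le Cr_{n'}$. Finally, $r_{n'}\le r_n\sqrt{\ln\ln n}$ by (4). $\blacksquare$

### A.5. Proof of Theorem 4

We use standard properties of regular variation (Bingham, Goldie and Teugels, 1987, Section 1.5). Let $f$ be positive, continuous and regularly varying at zero with index $b$. As $a\to0$:

- $\sup_{a\le u\le1/2}f(u)\sim f(a)$ if $b<0$;
- $\int_a^{1/2}f\asymp af(a)$ if $b<-1$;
- $\int_0^af\sim af(a)/(1+b)$ if $b>-1$.

(i) By (5), $\sqrt u/\underline g(u)$ has index $\frac12-\kappa_\rho$, and $\kappa_\rho<\frac12$ is equivalent to $\rho^2<\frac13$. A positive index makes the function bounded. A negative index gives $r_n\sim s_n(u_n)=u_n$. When $\kappa_\rho=\frac12$, the function is of order $x^{1/2}\exp(-\rho m_*x/(1-\rho^2))$. This is bounded if and only if $m_*>0$, that is, $p(0)<\frac12<p(1)$.

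(ii) and (iii). Assumption 2-(i) holds for every $\kappa>\kappa_\rho$. Assumption 2-(ii) holds with $\xi=0$ in Example 2.1 and with $\xi=1$ in Example 2.2. So Theorem 2 applies when $\kappa_\rho<\frac12$ and when $\kappa_\rho<\frac32$, respectively. These are the stated ranges of $\rho$.

For the lower bounds we may assume $m_*=m(1)$. Otherwise, replace $(Y,D,Z)$ by $(-Y,1-D,1-Z)$, which preserves $\Delta$ and $\rho$. Apply Lemma 2 to the example itself, with $a=u_n$ and $\theta=1$. On $[u_n/2,u_n]$, both $\pi_z$ and $\tilde\pi_z$ are at most $\frac32\pi_1(u_n)\le C\underline g(u_n)$. Hence $\mathcal K\le C$.

The functions $g$ and $q_1'$ vary by bounded factors on this interval, so the perturbed structure qualifies as $P_n$. The two ATEs differ by at least $c\,u_n^2\,q_1'(u_n)$. This is of order $u_n/\sqrt{\ln n}$ in Example 2.1 and of order $u_n^2$ in Example 2.2.

In Example 2.2 with $\kappa_\rho>\frac32$, (10) and Lemma 1 give
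$$\mathbb E|\hat\tau-\tau|\le Cn^{-1/2}+Cu_n^2+C\int_{u_n}^{1/2}s_n(v)\,dv=O(u_n^2).\qquad\blacksquare$$

*Sub-Gaussian outcomes.* Let $\rho^2>\frac13$ and $|q_d(u)|\le B\sqrt{\ln(1/\bar u)}$. Each $q_d$ varies by $O(\sqrt{\ln n})$ on $[n^{-2},1-n^{-2}]$. So (10) and Lemma 1 give $\hat\tau-\tau=O_p(u_n\sqrt{\ln n})$ uniformly. The matching lower bound follows from the construction in A.2, with $a=u_n$ and a function $q_1$ that rises by $c\sqrt{\ln n}$ on $[2a/3,5a/6]$.

### A.6. Proof of Theorem 5

Here $m_*=m(1)<-m(0)$, so $g\asymp\pi_1\asymp\underline g$ near zero. Thus $G$ is regularly varying with index $1+\kappa_\rho=1/(1-\rho^2)$, $a_n\asymp u_n$, and $K_{1z}\le CG$ on $[0,1]$.

Let $v_n=a_n/\ln n$, and define $w_n$ and $w_n'$ by $G(w_n)=\ln n/n$ and $G(w_n')=1/(n\ln n)$. Both $w_n$ and $w_n'$ equal $n^{-(1-\rho^2)+o(1)}$. Since $\Phi^{-1}(u)\sim-\sqrt{2\ln(1/u)}$, (6) gives
$$\Phi^{-1}(v_n)-\Phi^{-1}(w_n)\sim c_\rho\sqrt{\ln n},\qquad \Phi^{-1}(w_n)-\Phi^{-1}(w_n')=o(\sqrt{\ln n}).\tag{14}$$
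Call a term negligible if it is $o_p(a_n\sqrt{\ln n})$. The term $\tau_n-\tau$ is negligible. In (10) we may restrict $v$ to $[n^{-2},1-n^{-2}]$, where each $q_d$ varies by $O(\sqrt{\ln n})$.

*Step 1: reduction to one term.* Near $u=1$, Assumption 1 holds with the envelope $c\,\Pi_m$ for some finite $m\in(m(1),-m(0))$. By (5), $\Pi_m/\Pi_{m(1)}\to\infty$, so the rate (4) for this envelope is $o(a_n)$. By the reflected form of Lemma 1, the range $v\ge\frac12$ is negligible.

On $[v_n,\frac12]$ we have $q_d'(v)\le C/v$. By Lemma 1, this range contributes in expectation at most
$$Cu_n\ln(u_n/v_n)+C\int_{u_n}^{1/2}s_n(v)\,\frac{dv}{v}=O(a_n\ln\ln n),$$
which is negligible.

For large $L$, let $R_L$ be the fraction of the sample with $U_i>La_n$ and $V_i\le v_n$. By (12),
$$\mathbb ER_L\le Ca_n/L.\tag{15}$$
For $v\le v_n$, $|N_0(v)|$ is at most $R_L$ plus the fraction of the sample that is treated and has $U_i\le La_n$. The latter has mean at most $CG(La_n)=o(a_n)$. As $L$ is arbitrary, $\sup_{v\le v_n}|N_0(v)|=o_p(a_n)$. The fraction with $U_i\le v_n$ is also $o_p(a_n)$. Up to negligible terms, therefore,
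$$\hat\tau-\tau=-\sigma_1\int_0^{v_n}M(v)\,d\Phi^{-1}(v),\qquad M(v)=\frac1n\#\{i:D_i=0,\ V_i\le v\}.\tag{16}$$

*Step 2: bounds on $M$.* With probability tending to one, $\hat G_1>0$ on $[w_n,1]$. To see this, consider the block on which $2^k\le G/G(w_n)<2^{k+1}$. By (F1) and $K_{1z}\le CG$, positivity fails on this block with probability at most $C4^{-k}(\ln n)^{-2}$. The sum over $k\ge0$ tends to zero.

On this event, the first inequality in (7) shows that an untreated individual with $\hat G_0(U_i)\le0$ has $V_i\le w_n$. Conversely, if an untreated individual has $V_i\le v_n$, the second inequality gives
$$\min\{\hat G_0(U_i),\hat\gamma\}\le\hat K_{11}(v_n)=O_p(G(v_n))=o_p(G(a_n)),$$
while $\hat\gamma\to G(1)>0$ in probability. Define
$$A_L(\eta)=\frac1n\#\{i:D_i=0,\ U_i\le La_n,\ \hat G_0(U_i)\le\eta\,G(a_n)\}.$$
For every $\eta>0$, with probability tending to one,
$$A_L(0)\le M(w_n)\le M(v_n)\le A_L(\eta)+R_L.\tag{17}$$

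*Step 3: the limit.* Since $\pi_z(u)\to0$ as $u\to0$, we have $K_{0z}(a_nt)/a_n\to t$. The two arms are independent, so (F3) and the definition of $a_n$ give
$$\frac{\hat G_0(a_nt)}{G(a_n)}\ \Rightarrow\ X(t)=W(t)+t^{1/(1-\rho^2)}$$
uniformly on $[0,L]$. Also $(na_n)^{-1}\#\{i:D_i=0,\,U_i\le a_nt\}\to t$ in probability, uniformly on $[0,L]$.

For each fixed level, the time that $X$ spends at that level is almost surely zero. By the continuous mapping theorem,
$$A_L(\eta)/a_n\Rightarrow\int_0^L\mathbb 1\{X(t)\le\eta\}\,dt,$$
jointly with the same statement for $\eta=0$. Let $\eta\downarrow0$ and then $L\to\infty$ in (17), using (15). We obtain
$$M(v_n)/a_n\Rightarrow T,\qquad M(v_n)-M(w_n)=o_p(a_n).$$

Finally, $M$ is nondecreasing and vanishes below the smallest treated rank. That rank exceeds $w_n'$ with probability at least $1-CnG(w_n')\to1$. By (14), the range $v<w_n$ is negligible in (16), and the range $[w_n,v_n]$ contributes $-\sigma_1c_\rho\sqrt{\ln n}\,M(v_n)$ up to a negligible term. The result follows. $\blacksquare$
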